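# The Price of Positive Weights in Weighted Point Set Embedding: A Sharp Size Threshold for the Optimal Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted point set embedding represents each image and text by points with real weights and compares them through a kernel. Because the contrastive loss ignores additive constants, negative weights are not needed to express negative similarities, and it is unclear what they contribute. We determine how large a model with positive weights must be to replace a small signed one. Suppose that the optimal similarity on $N$ images and $N$ texts comes from a generic signed model of fixed size, with a negative term on a constant fraction of the pairs. For the Gaussian kernel, with or without a linear part, we show that positive models with $M_X$ and $M_Y$ points in $\mathbb R^d$ can approach the optimal loss exactly when $M_XM_Y\,d\min\{M_X+M_Y,d\}$ is at least of order $N$. In particular, one signed point per instance must be replaced by $\Theta(\sqrt N)$ real numbers. The lower bound allows arbitrary encoders, whose weights and points may diverge. The matching upper bound is an explicit construction.

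## 1 Introduction

CLIP (Radford et al., 2021) trains two encoders with the symmetric InfoNCE loss. The best similarity for this loss is the pointwise mutual information (PMI) plus any constant, and a low-dimensional inner product often cannot represent it. Uesaka et al. (2025) therefore introduced Weighted Point Set Embedding (WPSE), in which the encoders output sets of weighted points. They proved that, with enough points, its similarity approximates the PMI arbitrarily well.

Their proof uses weights of both signs. In their ablation study, forcing the weights to be positive reduced the average zero-shot accuracy from 27.04% to 4.22%. However, Yoshida et al. (2026) later trained a positive Gaussian model successfully and attributed the earlier failure to its configuration. These observations leave a basic question open: *what does it cost, in points and dimensions, to give up negative weights?* Inspecting the sign of the similarity gives no answer. A positive model may output a huge constant and encode the PMI in the fluctuations around it.

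In this paper, we answer the question up to constant factors. The relevant measure of size is

$$\Phi(M_X,M_Y,d):=M_XM_Y\,d\,\min\{M_X+M_Y,\ d\}.\tag{1}$$

First, we show that if $\Phi$ is below a constant times the number $N$ of instances, the loss of positive models stays bounded away from the optimum. Second, we construct positive models that reach the optimum, in the limit, once $\Phi$ exceeds another constant times $N$. They store far fewer numbers than the similarity matrix has entries. Last, we give a smooth distribution for which one signed point is optimal and no finite size suffices with positive weights.

## 2 Related Work

### 2.1 Expressive power of similarities

Uesaka et al. (2025) gave a rank obstruction for inner products and a universality theorem for signed point sets. Yoshida et al. (2026) proved approximation guarantees with positive weights for the *logarithm* of the kernel similarity, as the point sets grow. Li et al. (2026) bounded the error of inner products through the spectrum of the PMI. Jayaram (2026) and Agarwal et al. (2026) separated multi-vector retrieval scores from single vectors. The obstructions in these works apply to single vectors, whereas ours applies to point sets, whose similarity matrices can have full rank.

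### 2.2 The power of subtraction

Subtraction can shrink arithmetic circuits (Valiant, 1980) and mixture models (Loconte et al., 2024) exponentially. A large added positive term can remove such an advantage: Hrubeš (2020) showed that it lets monotone circuits simulate general circuits with polynomial overhead. The contrastive loss grants an additive constant for free, so these separations do not transfer. To our knowledge, no size bound separating positive from signed WPSE has been published.

Our lower bound uses the theorem of Ax (1971) on algebraic relations among exponentials, which Marcotte and Bruna (2026) have applied to interpolation by attention networks. To cover diverging parameters, we replace sequences by formal series, as is customary in border complexity. Our upper bound adapts the idea of storing one sum per block, known from the box problem of Yao (1990).

## 3 Problem setup

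### 3.1 Weighted point sets and symmetric InfoNCE

Let $\mathcal X$ and $\mathcal Y$ be disjoint sets of $N$ images and $N$ texts, which we call instances. A *model of size* $(M_X,M_Y,d)$ assigns $\{(a_{xi},u_{xi})\}_{i\in[M_X]}$ to each image $x$ and $\{(b_{yj},v_{yj})\}_{j\in[M_Y]}$ to each text $y$. The weights are real and the points lie in $\mathbb R^d$. Its similarity is

$$g(x,y)=\sum_{i,j}a_{xi}b_{yj}\,k(u_{xi},v_{yj}),\qquad k(u,v)=\alpha_1u^\top v+\alpha_2\exp\Big(-\frac{\|u-v\|^2}{2\sigma^2}\Big),\tag{2}$$

where $\alpha_1\ge0$ and $\alpha_2,\sigma>0$ are fixed. The temperature is absorbed in the weights. A model is *positive* if all its weights are at least zero.

For a strictly positive distribution $p(x,y)$, write $\mathrm{PMI}=\ln\frac{p(x,y)}{p(x)p(y)}$. The population symmetric InfoNCE loss exceeds its optimal value by

$$\mathcal E(g)=\tfrac12\,\mathbb E_p\big[\mathrm{PMI}-g+A_g(x)\big]+\tfrac12\,\mathbb E_p\big[\mathrm{PMI}-g+B_g(y)\big],$$

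where $A_g(x)=\ln\mathbb E_{p(y)}\exp g(x,y)$ and $B_g(y)=\ln\mathbb E_{p(x)}\exp g(x,y)$. We use the following standard fact.

**Lemma 3.1.** $\mathcal E(g_n)\to0$ if and only if $g_n-\Gamma_n\to\mathrm{PMI}$ for some constants $\Gamma_n$.

### 3.2 Signed reference models

Fix a *reference model* of size $(m,m,d_0)$, with weights $a^\circ,b^\circ$, points $u^\circ,v^\circ$ and similarity $g^\circ$. Its points lie in $U$, which is either $\mathbb R^{d_0}$ or, for $d_0\ge2$, the unit sphere. A pair $(x,y)$ is *negative* if $a^\circ_{xi}b^\circ_{yj}<0$ for some $i,j$. Let $\nu>0$ be the fraction of negative pairs.

"Almost every reference model" means that the points avoid a null subset of $U^{2Nm}$. The weights are unrestricted.

**Definition 3.2.** A size is *sufficient* if there are positive models $g_n$ of that size and constants $\Gamma_n$ such that $g_n-\Gamma_n\to g^\circ$.

If the reference model is optimal for $p$, this says precisely that $\inf\mathcal E=0$ over positive models of that size. Such reference models are not confined to a null set.

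**Proposition 3.3.** For $d_0\ge2$ and all $N,m$, there is a nonempty open set of reference models with $\nu=1$, each of which is optimal for some strictly positive distribution.

Both statements are proved in Appendix A.

## 4 Limitation of positive weights

### 4.1 Lower bound on the size

Let $P_X=M_X(d+1)+m(d_0+1)$ and $P_Y=M_Y(d+1)+m(d_0+1)$. These count the parameters of one instance in the two models together.

**Theorem 4.1.** For almost every reference model, every sufficient size satisfies

$$\nu N\le5\,(P_X+P_Y)(M_XM_Y+m^2)\tag{3}$$

and

$$\nu^2N\le400\,P_XP_Y.\tag{4}$$

The proof is in Appendices B.1–B.3.

**Remark.** The idea is as follows. The Gaussian factors greatly outnumber the parameters, and Ax's theorem lets us differentiate with respect to most of them while all parameters stay fixed. Differentiating twice removes the additive constant and multiplies each term by a square, so signs become visible. The positive model can hide a negative term only through a rational linear relation among exponents. Inequalities (3) and (4) come from two ways of counting these relations.

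### 4.2 Consequences and the inverse multiquadric kernel

**Corollary 4.2.** Let $\mathcal X$ and $\mathcal Y$ be copies of the unit sphere in $\mathbb R^{d_0}$, $d_0\ge2$, and let $p(x,y)\propto\exp(-k(x,y))$. A signed model of size $(1,1,d_0)$ has $\mathcal E=0$. For every finite size, the infimum of $\mathcal E$ over all measurable positive encoders is strictly positive.

The same proof shows that dimensions are a poor substitute for points, even when signs are allowed.

**Corollary 4.3.** Consider almost any reference model with nonzero weights. If signed models with $M_XM_Y<m^2$ approach $g^\circ$ up to constants, then (3) and (4) hold with $\nu$ replaced by $1$. Thus $d=\Omega(N)$ for fixed $m$ and $d_0$.

The ablation of Uesaka et al. (2025) combined the linear kernel with the inverse multiquadric (IMQ) kernel, using normalized points and bounded weights. A bound of the form (4) holds there as well.

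**Proposition 4.4.** Replace the Gaussian in (2) by $c/\sqrt{c^2+\|u-v\|^2}$, $c>0$. For almost every reference model, if $g-g^\circ$ is constant for a positive model $g$, then $\nu^2N\le5P_XP_Y$. The same holds if positive models with bounded weights and points approach $g^\circ$ up to constants.

The proofs are in Appendices B.4 and B.5.

## 5 Simulating signs with positive weights

### 5.1 Construction by block sums

**Theorem 5.1.** Let $M_X,M_Y\ge4m$ and $d\ge2(d_0+2)$. If $\Phi\ge256\,m(m+d_0)N$, then the size is sufficient for every reference model. If moreover $\alpha_1=0$, some positive model of this size has $g-g^\circ$ exactly constant.

The proof is in Appendix C.

**Remark.** We split the texts into blocks. One part of the model computes a positive sum over the whole block of $y$, in which only the terms of $y$ are adjusted. The result is $g^\circ(x,y)$ plus a quantity that depends only on $x$ and the block. The other part cancels that quantity, up to a constant, using one real number per block.

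### 5.2 The threshold

For the sizes in Theorem 5.1, we have $P_X\le4M_Xd$, $P_Y\le4M_Yd$ and $m^2\le M_XM_Y$. Substituting these in Theorem 4.1 gives our main result.

**Theorem 5.2.** For almost every reference model, all $M_X,M_Y\ge4m$ and all $d\ge2(d_0+2)$,

$$\Phi<\frac{\nu^2N}{6400}\ \Rightarrow\ \text{the size is not sufficient},\qquad \Phi\ge256\,m(m+d_0)N\ \Rightarrow\ \text{the size is sufficient}.$$

**Remark.** Fix $m,d_0,\nu$ and take $M_X=M_Y=M\ge4m$. The least sufficient dimension is as follows.

| Number of points | Least dimension | Numbers per instance |
|---|---|---|
| $M\le N^{1/4}$ | $\Theta(N/M^3)$ | $\Theta(N/M^2)$ |
| $N^{1/4}\le M\le N^{1/2}$ | $\Theta(\sqrt N/M)$ | $\Theta(\sqrt N)$ |

By (4), unequal set sizes cannot bring $(M_X+M_Y)d$ below order $\sqrt N$. The signed model uses $O(1)$ numbers per instance.

## 6 Conclusion

We found, up to constants and in all three size parameters, when positive Gaussian point sets can replace a fixed signed model. The additive freedom of the contrastive loss makes the replacement possible, at the cost of $\Theta(\sqrt N)$ numbers per instance.

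The results concern vanishing excess loss. We do not estimate the gap below the threshold, and smaller models may suffice at a fixed accuracy. Our construction uses large weights and unnormalized points, and for the IMQ kernel we prove only a lower bound. Finally, the architecture of Uesaka et al. (2025) is too large for our lower bounds to apply at their dataset sizes, so we do not claim to explain the accuracy drop that they observed.

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

The "if" part follows from continuity and $\mathcal E(g+\Gamma)=\mathcal E(g)$.

Conversely, the first expectation in $\mathcal E(g)$ is the average over $x$ of $\mathrm{KL}\big(p(\cdot\mid x)\,\|\,q(\cdot\mid x)\big)$, where $q(y\mid x)=p(y)\exp(g(x,y)-A_g(x))$. The second is symmetric. If $\mathcal E(g_n)\to0$, Pinsker's inequality gives

$$\exp(g_n-\mathrm{PMI}-A_{g_n})\to1,\qquad\exp(g_n-\mathrm{PMI}-B_{g_n})\to1\qquad\text{in }L^1(p).\tag{5}$$

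On a finite set the convergence is pointwise. Hence $A_{g_n}(x)-B_{g_n}(y)\to0$ for all $x,y$, and we can take $\Gamma_n=B_{g_n}(y_1)$ for any fixed text $y_1$. ∎

### A.2 Proof of Proposition 3.3

Let $E=(\exp g^\circ(x,y))_{x,y}$. Suppose that $E$ is invertible and that $r=E^{-\top}\mathbf 1$ and $s=E^{-1}\mathbf 1$ have strictly positive entries. This is an open condition. With $S=\mathbf 1^\top E^{-1}\mathbf 1$, the distribution $p(x,y)=r_xE_{xy}s_y/S$ has marginals $r/S$ and $s/S$. Thus $\mathrm{PMI}=g^\circ+\ln S$.

It remains to find one example. Put all points of the $n$-th image and the $n$-th text at the $n$-th of $N$ equally spaced points on the unit circle. Use image weights $1/m$ and text weights $-\tau/m$. The function $\det E$ is analytic in $\tau$. It is nonzero for very negative $\tau$ by diagonal dominance, so it is nonzero for some $\tau>0$. Since $E$ is a positive circulant matrix, $r$ and $s$ are positive multiples of $\mathbf 1$. All pairs remain negative in a neighborhood of this model. ∎

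## B Proofs for Section 4

### B.1 Exponentials, series and derivations

We use two published results. Below, $\operatorname{trdeg}$ denotes transcendence degree.

**Proposition B.1** (Kirby, 2010, Theorem 1.2, Lemma 3.3 and Remark 3.4, based on Ax, 1971). Every finite set of reals lies in a countable subfield $C\subset\mathbb R$, closed under $\exp$, with the following property. If $z_1,\dots,z_\ell\in\mathbb R$ are $\mathbb Q$-linearly independent modulo $C$, then
$$\operatorname{trdeg}_C C(z_1,\dots,z_\ell,\exp z_1,\dots,\exp z_\ell)\ge\ell.$$

**Proposition B.2** (van den Dries et al., 1997; 2001; see also Aschenbrenner et al., 2013, Section 1.2). The ordered field $\mathbb T$ of logarithmic-exponential series has the following properties.

1. It is an elementary extension of $(\mathbb R,+,\cdot,<,\exp)$. That is, the two fields satisfy the same first-order statements with real parameters.
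2. Its elements are formal series $\sum c_{\mathfrak m}\mathfrak m$ with real coefficients over an ordered group of monomials. It is a directed union of Hahn fields. In particular, it is closed under changing the nonzero coefficients of a series, and each coefficient of a product is a finite sum.
3. Write $s=s^\uparrow+s^0+s^\downarrow$ for the parts of $s$ supported on monomials $>1$, $=1$ and $<1$. The monomials are exactly the elements $\exp s^\uparrow$. Also, $\exp s^\downarrow=\sum_n(s^\downarrow)^n/n!$, and each monomial occurs in only finitely many summands.

Let $\mathcal O=\{s:s^\uparrow=0\}$ be the ring of finite elements and $\mathfrak o=\{s:s=s^\downarrow\}$ its ideal of infinitesimals. The residue map $s\mapsto\bar s:=s^0$ is a ring homomorphism from $\mathcal O$ to $\mathbb R$.

Fix $C$ containing $\alpha_1,\alpha_2,\sigma$. Let $\theta$ list the coordinates of all reference points, taken to be stereographic coordinates if $U$ is a sphere. We call the reference model *generic* if $\theta$ is algebraically independent over $C$. Since $C$ is countable, almost every reference model is generic. We assume this from now on.

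The *reference exponents*

$$t^{ij}_{xy}=-\|u^\circ_{xi}-v^\circ_{yj}\|^2/(2\sigma^2)$$

are then $\mathbb Q$-linearly independent modulo $C$. Indeed, a relation would hold identically on $U^{2Nm}$, and a second difference in one image point and one text point shows that each coefficient is zero. Being real, they are also independent modulo $C+\mathfrak o$.

**Definition B.3.** A derivation $D$ of the field $\mathbb T$ is *tame* if it vanishes on $C$, if $Dz\in\mathcal Oz$ for all $z$, and if $D\exp s=(\exp s)Ds$ for all $s\in\mathfrak o$.

Tame derivations form an $\mathcal O$-module $\mathcal D$, and they map $\mathfrak o$ into $\mathfrak o$. To construct some, let $\partial$ be any derivation of $\mathbb R$ vanishing on $C$, and let $\chi:\mathbb T\to\mathbb R$ be $\mathbb Q$-linear. Define

$$D_{\partial,\chi}\sum c_{\mathfrak m}\mathfrak m=\sum\big(\partial c_{\mathfrak m}+\chi(\ln\mathfrak m)\,c_{\mathfrak m}\big)\mathfrak m.$$

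This map obeys the product rule, does not enlarge supports, and commutes with the sum in Proposition B.2(3). It is therefore tame, and

$$\overline{D_{\partial,\chi}(\exp s)/\exp s}=\chi(s^\uparrow)+\partial(\exp s^0)/\exp s^0.\tag{6}$$

Recall that $\partial$ can take arbitrary values on any set that is algebraically independent over $C$.

**Lemma B.4.** Let $\Theta:\mathcal D\to\mathcal O^n$ be $\mathcal O$-linear. For a finite list $L$ in $\mathbb T$, consider the real vector space $E(L)=\{\overline{\Theta(D)}:D\in\mathcal D,\ DL=0\}$. Then $\dim E(L\cup L')\ge\dim E(L)-|L'|$.

*Proof.* It suffices to treat $L'=\{z\}$. Take $D_1,\dots,D_h$ that vanish on $L$ and give a basis of $E(L)$, ordered so that $|D_1z|$ is largest. If $D_1z=0$, the dimension does not drop. Otherwise, the derivations $D_i-(D_iz/D_1z)D_1$ for $i\ge2$ are tame, vanish on $L\cup\{z\}$, and give independent vectors. ∎

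### B.2 Negative pairs force relations among exponents

Suppose that the size is sufficient. Then for every $\varepsilon>0$ there are a positive model $g$ and a constant $\Gamma$ with $|g-g^\circ-\Gamma|<\varepsilon$ on all pairs. This is a first-order statement, so it holds in $\mathbb T$. Taking $\varepsilon$ infinitesimal gives a positive model with parameters in $\mathbb T$, and $\Gamma\in\mathbb T$, such that

$$g(x,y)-g^\circ(x,y)-\Gamma=\kappa_{xy}+\sum_rT_{xyr}\in\mathfrak o,\qquad T_{xyr}=\gamma_{xyr}\exp s_{xyr}.\tag{7}$$

Here $r$ runs over the $M_XM_Y+m^2$ Gaussian terms of the two models, and $\kappa_{xy}$ collects the linear parts and $-\Gamma$. The coefficient $\gamma_{xyr}$ is $\alpha_2a_{xi}b_{yj}\ge0$ for a term of the positive model and $-\alpha_2a^\circ_{xi}b^\circ_{yj}$ for a reference term.

Let $\Pi_x$ and $\Pi_y$ list the weights and Cartesian coordinates of an instance in both models, so that $|\Pi_x|=P_X$ and $|\Pi_y|=P_Y$. For a set $S$ of instances, let $\Pi_S$ be the combined list. Let $V_{xy}$ be the $\mathbb Q$-span of the exponents $s_{xyr}$ in $\mathbb T/(C+\mathfrak o)$.

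**Lemma B.5.** Let $\mathcal I\subseteq\mathcal X$, $\mathcal J\subseteq\mathcal Y$ and $\pi=|\mathcal I|P_X+|\mathcal J|P_Y+1$. There is a set $\mathcal B\subseteq\mathcal I\times\mathcal J$ of at most $4\pi$ pairs with the following property. For every negative pair in $\mathcal I\times\mathcal J$, a nonzero rational combination of its reference exponents lies in $W=\sum_{(x,y)\in\mathcal B}V_{xy}$.

*Proof.* All pairs in this proof lie in $\mathcal I\times\mathcal J$. Put $V=\sum V_{xy}$, $n=\dim V$ and $K=C(\Gamma,\Pi_{\mathcal I\cup\mathcal J})$. The field $K$ has $\pi$ generators over $C$ and contains every $\kappa_{xy}$, $\gamma_{xyr}$ and $s_{xyr}$.

If $D\in\mathcal D$ vanishes on $K$, the map $\omega_D(s)=D(\exp s)/\exp s$ is additive and vanishes on $K\cap(C+\mathfrak o)$. It thus defines an element of $\operatorname{Hom}_{\mathbb Q}(V,\mathcal O)\cong\mathcal O^n$, and

$$DT_{xyr}=\omega_D(s_{xyr})\,T_{xyr}.\tag{8}$$

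*Step 1: the residues of the $\omega_D$ span a space of dimension at least $n-2\pi$.* Choose representatives $s_1,\dots,s_n\in K$ of a basis of $V$ such that $s_1,\dots,s_\ell$ are finite and $s^\uparrow_{\ell+1},\dots,s^\uparrow_n$ are $\mathbb Q$-linearly independent. Then $\bar s_1,\dots,\bar s_\ell$ are $\mathbb Q$-linearly independent modulo $C$. Their transcendence degree over $C$ is at most $\pi$, because polynomial relations over $C$ pass to residues. By Proposition B.1, at least $\ell-\pi$ of the numbers $\exp\bar s_i$ are algebraically independent over $C$.

Let $\Theta(D)=(D(\exp s_i)/\exp s_i)_{i\le n}$. By (6), a choice of $\partial$ prescribes those $\ell-\pi$ entries of $\overline{\Theta(D_{\partial,\chi})}$, and a choice of $\chi$ then prescribes the last $n-\ell$ entries. Thus $\dim E(\emptyset)\ge n-\pi$. Applying Lemma B.4 to the generators of $K$ proves the claim.

*Step 2: a selection principle.* Pair $\operatorname{Hom}_{\mathbb Q}(V,\mathcal O)$ with $\mathbb T\otimes_{\mathbb Q}V$ by $\langle\omega,T\otimes s\rangle=T\omega(s)$. Call $\xi$ *null* if $\langle\omega_D,\xi\rangle\in\mathfrak o$ for all the $\omega_D$ above. Consider a finite family of null vectors, each lying in some $\mathbb T\otimes V_{xy}$. We claim that there is a set $\mathcal B'$ of at most $2\pi$ pairs such that $\langle\psi,\xi\rangle\in\mathfrak o$ for every member $\xi$ and every linear $\psi:V\to\mathbb Q$ that vanishes on $\sum_{\mathcal B'}V_{xy}$.

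By Step 1, some of the $\omega_D$, together with $h\le2\pi$ further functionals $\phi_1,\dots,\phi_h$, have residues that form a basis of $\mathbb R^n$. Their determinant is a unit of $\mathcal O$, so they form an $\mathcal O$-basis. Put $\phi(\xi)=(\langle\phi_i,\xi\rangle)_i\in\mathbb T^h$.

Among the vectors $\phi(\xi)$, choose a basis $\{\phi(\xi_e)\}_e$ of their span whose determinant has the largest absolute value. This is a barycentric spanner in the sense of Awerbuch and Kleinberg (2004). By Cramer's rule, each member satisfies $\phi(\xi)=\sum_e\lambda_e\phi(\xi_e)$ with $|\lambda_e|\le1$. The vector $\xi-\sum_e\lambda_e\xi_e$ pairs into $\mathfrak o$ with the whole $\mathcal O$-basis, and hence with $\psi$. Let $\mathcal B'$ consist of the pairs to which the $\xi_e$ belong. Then $\langle\psi,\xi_e\rangle=0$ for all $e$, and the claim follows.

*Step 3: differentiating twice.* Apply $D$ to (7). By (8), all the vectors $\sum_rT_{xyr}\otimes s_{xyr}$ are null. Step 2 gives a set $\mathcal B_1$ such that

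$$\sum_r\psi(s_{xyr})\,T_{xyr}\in\mathfrak o\tag{9}$$

for all pairs and all rational $\psi$ vanishing on $\sum_{\mathcal B_1}V_{xy}$. Now apply $D$ to (9). The vectors $\sum_r\psi(s_{xyr})T_{xyr}\otimes s_{xyr}$ are null as well. Let $\psi$ range over a basis of these functionals and apply Step 2 again, obtaining $\mathcal B_2$. With $\mathcal B=\mathcal B_1\cup\mathcal B_2$, we have

$$\sum_r\psi(s_{xyr})\,\psi'(s_{xyr})\,T_{xyr}\in\mathfrak o\tag{10}$$

for all pairs and all linear $\psi,\psi':V\to\mathbb Q$ that vanish on $W$.

*Step 4: positivity.* Suppose that the reference exponents of a negative pair are independent modulo $W$. Choose $i,j$ with $a^\circ_{xi}b^\circ_{yj}<0$. Take $\psi=\psi'$ equal to $1$ on $t^{ij}_{xy}$, and equal to $0$ on $W$ and on the other reference exponents of this pair. Every summand of (10) is then nonnegative, and one is a positive real number. Such a sum is not infinitesimal, which is a contradiction. ∎

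### B.3 Proof of Theorem 4.1

Note that $P_X,P_Y\ge4$.

**Proof of (3).** Apply Lemma B.5 to $\mathcal X\times\mathcal Y$. The combinations obtained from different negative pairs are linearly independent. Hence

$$\nu N^2\le\dim W\le4\big(N(P_X+P_Y)+1\big)(M_XM_Y+m^2),$$

which implies (3).

**Proof of (4).** Suppose that $\nu^2N>400P_XP_Y$. Put $h=\lceil20P_X/\nu\rceil$ and $h'=\lceil20P_Y/\nu\rceil$, so that $h-1$ and $h'-1$ are at most $N/80$. For a list $Z$, call a pair $(x,y)$ *$Z$-separable* if some nonzero rational matrix $(q_{ij})$ satisfies

$$\sum_{i,j}q_{ij}\,t^{ij}_{xy}\in C(Z,\Pi_x)+C(Z,\Pi_y)+\mathfrak o.\tag{11}$$

We derive two incompatible bounds on the number of such pairs.

*Step 1: some short list has many separable pairs.* Choose uniformly random sets $\mathcal I$ and $\mathcal J$ of sizes $h'$ and $h$, and let $\mathcal B$ be given by Lemma B.5. Then choose $(x,y)$ uniformly in $\mathcal I\times\mathcal J$. This pair is negative with probability $\nu$. It lies in $\mathcal B$ with probability at most

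$$\frac{4P_X}{h}+\frac{4P_Y}{h'}+\frac4{hh'}\le\frac\nu2.$$

Put $S=(\mathcal I\cup\mathcal J)\setminus\{x,y\}$ and $Z=\Pi_S$. Every other pair in $\mathcal I\times\mathcal J$ omits $x$ or $y$, so its exponents lie in $C(Z,\Pi_y)$ or $C(Z,\Pi_x)$. Thus $(x,y)$ is $Z$-separable whenever it is negative and outside $\mathcal B$.

Given $S$, the pair is uniform among the pairs that avoid $S$. By averaging, there is a fixed list $Z$ with

$$|Z|\le40P_XP_Y/\nu\le\nu N/10$$

for which at least $\frac\nu2(79/80)^2N^2>0.48\,\nu N^2$ pairs are separable.

*Step 2: this list has few separable pairs.* Use Lemma B.4 with $\Theta(D)=D\theta$, and put $\Lambda(L)=E(L)^\perp$. Genericity gives $\Lambda(\emptyset)=0$. The space $\Lambda(L)$ grows with $L$, by at most one dimension per added element.

Call an instance *free over $L$* if $\Lambda(L)$ contains no nonzero vector supported on its coordinates. In that case, $E(L)$ projects onto these coordinates. We can then prescribe arbitrary tangent vectors of $U$ as the residues $\overline{Du^\circ_{xi}}$, or $\overline{Dv^\circ_{yj}}$, with $D$ tame and $DL=0$. At most $|L|$ instances are not free over $L$.

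Partition $\mathcal Y$ into $\lceil N/h\rceil$ groups of size at most $h$. For each group $G$, discard the pairs in $\{x\}\times G$ for which $x$ is not free over $Z\cup\Pi_G$. This discards at most $N(|Z|+hP_Y)$ pairs in total.

For each remaining $(x,G)$, choose a tame $D=D_{xG}$ that vanishes on $Z\cup\Pi_G$ and whose residues $\dot u_i=\overline{Du^\circ_{xi}}$ satisfy the following condition:

> For every nonzero $q\in\mathbb Q^m$ and every reference text point $v$, the vector $\sum_iq_i\dot u_i$ is not orthogonal to the tangent space $T_vU$.

By genericity, the tangent spaces at an image point and a text point are never orthogonal. The condition therefore excludes only countably many proper subspaces, and it can be met.

Next, discard the pairs $(x,y)$ with $y\in G$ for which $y$ is not free over $Z\cup\Pi_x\cup D_{xG}\Pi_x$. Let $n_G$ be the dimension of the subspace of $\Lambda(Z)$ supported on the coordinates of $G$. For each $(x,G)$, we discard at most $n_G+2P_X$ pairs, and $\sum_Gn_G\le|Z|$. The two rounds together discard at most

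$$N\big(2|Z|+hP_Y+2P_X\lceil N/h\rceil\big)\le(0.2+0.06+0.11)\,\nu N^2=0.37\,\nu N^2$$

pairs.

It remains to show that no surviving pair satisfies (11). Suppose that $(x,y)$ does. Let $\dot v_j$ be the projection of $\sum_iq_{ij}\dot u_i$ onto the tangent space at $v^\circ_{yj}$. By the choice of $D$, some $\dot v_j$ is nonzero. Choose a tame $D'$ that vanishes on $Z\cup\Pi_x\cup D\Pi_x$ and has $\overline{D'v^\circ_{yj}}=\dot v_j$ for all $j$.

The map $D'D$ vanishes on $C(Z,\Pi_y)$, because $D$ does. It vanishes on $C(Z,\Pi_x)$, because $D$ maps this field into $C(Z,\Pi_x,D\Pi_x)$. It also preserves $\mathfrak o$. By (11), $D'D\sum q_{ij}t^{ij}_{xy}$ is infinitesimal. On the other hand, $D'Dt^{ij}_{xy}=\sigma^{-2}(Du^\circ_{xi})^\top D'v^\circ_{yj}$, so its residue is

$$\sigma^{-2}\sum_j\Big(\sum_iq_{ij}\dot u_i\Big)^{\!\top}\dot v_j=\sigma^{-2}\sum_j\|\dot v_j\|^2>0.$$

This is impossible. Hence at most $0.37\,\nu N^2$ pairs are separable, which contradicts Step 1. ∎

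### B.4 Proofs of Corollaries 4.2 and 4.3

*Proof of Corollary 4.2.* By rotational invariance the marginals are uniform, so $\mathrm{PMI}=-k+\text{const}$. The encoders $x\mapsto\{(1,x)\}$ and $y\mapsto\{(-1,y)\}$ are therefore optimal.

Suppose that positive models of a fixed size have $\mathcal E(g_n)\to0$. Along a subsequence, (5) holds almost everywhere. By Fubini's theorem, it holds on all pairs for almost every choice of $N$ images and $N$ texts. As in Appendix A.1, the size is then sufficient for almost every such choice, with $m=1$ and $\nu=1$. For large $N$, this contradicts Theorem 4.1. ∎

*Proof of Corollary 4.3.* Signs were used only in Step 4 of Lemma B.5. We replace that step by an argument that applies to every pair.

Suppose that the $m^2$ reference exponents of a pair are independent modulo $W$. Since $M_XM_Y<m^2$, one of them, say $t$, lies outside the span of $W$ and the exponents of $g$ at this pair. Let $\psi$ vanish on that span, with $\psi(t)=1$. Let $\psi'$ vanish on $W$ and on the other reference exponents of the pair, with $\psi'(t)=1$. Only one summand of (10) survives, and it is a nonzero real number. This is a contradiction, so Appendix B.3 applies with $\nu=1$. ∎

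### B.5 Proof of Proposition 4.4

The second statement follows from the first by compactness. For the first, let $C$ contain $\alpha_1,\alpha_2,c$, and let the reference model be generic. Suppose that $g=g^\circ+\Gamma$ and $\nu^2N>5P_XP_Y$. All parameters are now real.

*Step 1: an independent negative pair.* We use an algebraic analogue of the conditioning argument of Raghavendra and Tan (2012). For $S\subseteq\mathcal Y$, let $F_S\subset\mathbb C$ be the algebraic closure of $C(\Gamma,\Pi_S)$. Call $(x,y)$ *coupled* if adding $y$ to $S$ lowers $\operatorname{trdeg}_{F_S}F_S(\Pi_x)$.

Start from $S=\emptyset$. While more than $\nu N^2/2$ pairs are coupled, add a text that is coupled with more than $\nu N/2$ images. The sum over $x$ of these transcendence degrees starts at no more than $NP_X$. The process therefore stops with $|S|\le2P_X/\nu$.

Put $F=F_S$. Then $\operatorname{trdeg}_CF\le1+2P_XP_Y/\nu<\nu N/2$. Hence fewer than $\nu N/2$ instances have their entries of $\theta$ algebraically dependent over $F$. So there is a negative, uncoupled pair $(x,y)$ in which neither instance is of this kind. The fields $K_x=F(\Pi_x)$ and $K_y=F(\Pi_y)$ are algebraically independent over the algebraically closed field $F$, and are therefore linearly disjoint over it.

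*Step 2: square classes.* Write $u,v\in U^m$ for the reference points of this pair, and put $\rho_{ij}=c^2+\|u_i-v_j\|^2$. Let $\rho(u,v)$ be one of the $\rho_{ij}$ or a product of two distinct ones. We claim that $\rho$ is not a square in $K_xK_y$.

Otherwise, $\rho Q^2=Q'^2$ with $Q,Q'\in K_x\otimes_FF[\Pi_y]$ and $Q\ne0$. Regard $U^m$ as a smooth irreducible variety over $F$. Apply all $F$-homomorphisms $F[\Pi_y]\to F$ that keep $Q$ nonzero. This shows that $\rho(u,v')$ is a square in $K_x$ for a Zariski-dense set of $v'\in U^m(F)$.

The algebraic closure of $F(u)$ in the finitely generated field $K_x$ has finite degree over $F(u)$. These functions $\rho(\cdot,v')$ thus fall into finitely many square classes of $F(u)$. Consequently, their zeros of odd order lie on a fixed finite set of prime divisors.

However, $\rho(u',\cdot)$ is a nonzero function for each $u'\in U^m(F)$. For general $v'$, therefore, $\rho(\cdot,v')$ vanishes identically on none of those divisors. It nevertheless has a simple zero along some prime divisor. Indeed, each factor cuts out a nonempty smooth hypersurface, and for general $v'$ two factors have no common component. This contradiction proves the claim.

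*Step 3: positivity.* The identity $g(x,y)=g^\circ(x,y)+\Gamma$ is a linear relation over $K_xK_y$ among $1$ and square roots of elements of that field. Square roots from distinct square classes are linearly independent, so the identity holds within each class. By Step 2, the class of a negative reference term contains neither $1$ nor another reference term. That negative term thus equals a sum of nonnegative terms of $g$, which is impossible. ∎

## C Proof of Theorem 5.1

We first match the Gaussian part $G$ of $g^\circ$. Rescaling the points and multiplying the weights by positive factors turns the Gaussian kernel into $\exp(u^\top v)$, and the change is reversible. We use this kernel in Steps 1 and 2.

By symmetry, assume $M_X\ge M_Y$. Set

$$R_1=\Big\lfloor\min\Big\{\frac{M_X}{2m},\frac d{2(d_0+2)}\Big\}\Big\rfloor,\quad R_2=\Big\lfloor\frac{M_Y}{2m}\Big\rfloor,\quad M'=\Big\lceil\frac{M_X}2\Big\rceil-1,\quad d'=\Big\lceil\frac d2\Big\rceil,$$

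and $n=M'd'$. Then

$$R_1R_2n\ge\frac{\min\{M_X+M_Y,d\}}{8(m+d_0)}\cdot\frac{M_Y}{4m}\cdot\frac{M_X}4\cdot\frac d2\ge N.$$

After adding dummy texts, label the texts as $y(\beta,r,l)$ with $\beta\in[n]$, $r\in[R_1]$ and $l\in[R_2]$. We call $\beta$ the block of the text.

*Step 1: block sums.* Fix $\gamma>\max|b^\circ_{yj}|$. In $\mathbb R^{d_0+2}$, let $\hat u_{xi}=(u^\circ_{xi},1,0)$ if $a^\circ_{xi}\ge0$ and $\hat u_{xi}=(u^\circ_{xi},0,1)$ otherwise. Let

$$\hat v^{\,0}_{yj}=(v^\circ_{yj},\ln\gamma,\ln\gamma),\qquad\hat v^{\,1}_{yj}=\big(v^\circ_{yj},\ln(\gamma+b^\circ_{yj}),\ln(\gamma-b^\circ_{yj})\big).$$

For either sign of $a^\circ_{xi}$,

$$|a^\circ_{xi}|\Big(\exp(\hat u_{xi}^\top\hat v^{\,1}_{yj})-\exp(\hat u_{xi}^\top\hat v^{\,0}_{yj})\Big)=a^\circ_{xi}b^\circ_{yj}\exp(u_{xi}^{\circ\top}v^\circ_{yj}).\tag{12}$$

We work in $\mathbb R^{R_1}\otimes\mathbb R^{d_0+2}$. Give image $x$ the $mR_1$ points $e_r\otimes\hat u_{xi}$, with weights $|a^\circ_{xi}|$. Give a text $y$ in block $\beta$ the $mR_2$ points

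$$\sum_{r\in[R_1]}e_r\otimes\hat v^{\,\epsilon(r,l)}_{y(\beta,r,l),\,j}\qquad(l\in[R_2],\ j\in[m]),$$

each with weight $1$. Here $\epsilon(r,l)=1$ if $y(\beta,r,l)=y$, and $\epsilon(r,l)=0$ otherwise. By (12), the similarity of these two sets is $G(x,y)+H_{x\beta}$, where

$$H_{x\beta}=\sum_{r,l,i,j}|a^\circ_{xi}|\exp\big(\hat u_{xi}^\top\hat v^{\,0}_{y(\beta,r,l),\,j}\big)$$

depends on $y$ only through its block.

*Step 2: cancelling the block sums.* Take a copy of $\mathbb R^{d'}$ orthogonal to the previous space, and distinct points $c^0_1,\dots,c^0_{M'}$ in it. The $n$ functions $z\mapsto z_a\exp(z^\top c^0_i)$, for $a\in[d']$ and $i\in[M']$, are linearly independent. Hence there are points $z^1,\dots,z^n$ at which their evaluation matrix is invertible. Define $\Psi:(\mathbb R^{d'})^{M'}\to\mathbb R^n$ by

$$\Psi(c)_\beta=\lambda_\beta\sum_i\exp(c_i^\top z^\beta),$$

where $\lambda_\beta>0$ is chosen so that $\Psi(c^0)=\mathbf 1$. The Jacobian of $\Psi$ at $c^0$ is invertible, so the image of $\Psi$ contains a neighborhood of $\mathbf 1$.

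Let $w_x=R_1\sum_i|a^\circ_{xi}|$ be the total weight of $x$ so far. For a large enough $T>0$, every image $x$ has a tuple $c^x$ with

$$\Psi(c^x)_\beta=1-\frac{H_{x\beta}+\lambda_\beta w_x}{T}\qquad\text{for all }\beta.$$

Add the points $c^x_1,\dots,c^x_{M'}$ to image $x$, each with weight $T$. Add the point $z^\beta$, with weight $\lambda_\beta$, to each text in block $\beta$. Orthogonal points have kernel value $1$, so the similarity becomes

$$G(x,y)+H_{x\beta}+\lambda_\beta w_x+TM'mR_2+T\,\Psi(c^x)_\beta=G(x,y)+T(M'mR_2+1).$$

All weights are nonnegative. We have used $mR_1+M'\le M_X-1$ image points, $mR_2+1\le M_Y-1$ text points, and $R_1(d_0+2)+d'\le d$ dimensions. Padding with zero weights and zero coordinates proves the theorem for $\alpha_1=0$.

*Step 3: the linear part.* Return to the Gaussian normalization, and regard $\mathbb R^{d_0}$ as a subspace of $\mathbb R^d$. For $\varepsilon>0$, add to image $x$ one point of weight $\varepsilon$ at

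$$\frac1\varepsilon\Big(\sum_ia^\circ_{xi}u^\circ_{xi}-\sum_ia_{xi}u_{xi}\Big),$$

and do the same for each text. The weighted sums of points now equal those of the reference model, so the linear parts agree exactly. Since the Gaussian kernel is bounded, the Gaussian part changes by $O(\varepsilon)$. Letting $\varepsilon\to0$ shows that the size is sufficient. ∎
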